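\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\begin{document}

\title{Rate Ceilings and Critical Coupling Widths in the State Evolution of Spatially Coupled Sparse Regression Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest rate that a spatially coupled sparse regression code of coupling width $\omega$ supports under approximate message passing as the noise vanishes. All results concern the state evolution of the Bayes-matched decoder, and the rates in this abstract exclude the termination loss. With uniform power allocation and infinite section size, this rate ceiling is known to be half the $\omega$-th harmonic number. We show that for every fixed section size it equals $\frac12\log(\omega\log\omega)+\mathrm{const}+o(1)$ as $\omega\to\infty$, and we identify the constant. For V-shaped power allocations we find the ceiling exactly. For sections with a general finite-variance distribution, long uniformly coupled chains need a width of at least $e^B$, where $B$ is the barrier height of the uncoupled potential. Under a unimodality condition, a width $O((1+B)e^B)$ suffices. Finally, for i.i.d.\ real signals with finite variance and a fraction at most $d$ of non-zero entries, a fixed width $O(d^{-2-\epsilon})$ suffices at $d$ measurements per entry. For Bernoulli--Gaussian signals, threshold saturation is therefore exact at a finite width, and the exponent $2$ is optimal.
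\end{abstract}

\section{Introduction}
Sparse regression codes (SPARCs), due to Joseph and Barron \cite{JB12}, encode a message as a sum of columns of a design matrix, one from each section of $M$ columns. In a spatially coupled SPARC (SC-SPARC), the variances of the matrix entries follow a band-diagonal base matrix of width $\omega$. With approximate message passing (AMP) decoding, these codes approach the capacity of the Gaussian channel when the section size, the width and the length of the band all grow \cite{BK17,BDM16,RHV21}.

Guo, Liang and Han \cite{GLH23} studied a fixed base matrix through the state evolution (SE) at $M=\infty$. Their power-rate functions are infinite above a certain rate, which we call the \emph{rate ceiling}. Apart from the termination loss, the ceiling is $\frac12\sum_{r\le\omega}1/r$ for uniform power allocation (UPA) and about $\omega/4$ for their V-power allocation. At $M=\infty$, however, a column block is either decoded or entirely unknown. With a finite section size, partly decoded blocks help one another. We ask what becomes of the harmonic ceiling in that case, and which property of the section distribution controls it.

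The closest earlier work concerns other section distributions. For binary multiple access, Schlegel and Truhachev \cite{ST11} used a harmonic sum at the boundary to show that load $\alpha$ is supported without noise once the half-width exceeds $\exp(15\alpha\log\alpha+20\alpha)$. In compressed sensing, Donoho, Javanmard and Montanari \cite{DJM13}, following Krzakala et al.\ \cite{KMSSZ12}, proved that coupling achieves every sampling rate above the information dimension. There, as in the general potential method \cite{YJNP14}, the width is taken large after the gap to the optimal rate has been fixed. Caltagirone and Zdeborov\'a \cite{CZ14} computed thresholds at small widths and very low noise. They found them nearly optimal for dense signals but far from optimal for very sparse ones, and left the reason open.

We answer the question for the SE in the limit of vanishing noise. Theorem~\ref{thm_sparc} gives the ceiling of UPA for each fixed $M$, up to $o(1)$ as $\omega\to\infty$. The leading term of the harmonic law survives, but a term $\frac12\log\log\omega$ appears. For $M=2$, this replaces the bound of \cite{ST11} by the sharp width $\mathrm{const}\cdot4^\alpha/\alpha$. Theorem~\ref{thm_barrier} bounds the required width from both sides for general finite-variance sections. Theorem~\ref{thm_sparse} shows that for sparse real signals, one finite width serves all sampling rates down to and including the sparsity $d$. For Bernoulli--Gaussian signals and large $\omega$, it also establishes two regimes like those seen in \cite{CZ14}, with the boundary at $d=\omega^{-1/2+o(1)}$. Proposition~\ref{prop_V} treats V-shaped allocations.

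\emph{Notations:} Logarithms are natural, $[n]\triangleq\{1,\dots,n\}$ and $x_+\triangleq\max\{x,0\}$. We write $\mathbb E[U;\mathcal A]$ for the expectation of $U$ restricted to an event $\mathcal A$, and we set $1/0=\infty$.

\section{Spatially coupled sparse regression codes}
\subsection{Encoder}
The channel output is $\bm y=\mathsf A\bm\beta+\bm w\in\mathbb R^n$, where $\bm w$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. The message $\bm\beta$ has $L$ sections, which are independent copies of a non-constant random vector $X$ with $\mathbb E\|X\|^2<\infty$. For a SPARC, $X$ is uniform on the standard basis of $\mathbb R^M$. For compressed sensing, $X$ is real.

The base matrix $\mathsf W$ has $L_C=\Lambda\ge2\omega-1$ columns and $L_R=\Lambda+\omega-1$ rows. Column $c$ has the entry $\mathsf W_c>0$ in rows $c,\dots,c+\omega-1$ and zeros elsewhere. The design matrix $\mathsf A$ consists of $L_R\times L_C$ blocks of equal size, and its entries in block $(r,c)$ are independent $\mathcal N(0,\mathsf W_{rc}/L)$. We put
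\begin{align}
\delta\triangleq\frac{n/L_R}{L/L_C}.
\end{align}
This is the number of measurements per section, apart from the termination factor $L_R/L_C$. A SPARC has rate
\begin{align}\label{rate}
R=\frac{L\log M}{n}=\frac{L_C}{L_R}\,\frac{\log M}{\delta}.
\end{align}

\subsection{Decoder}
Let $Z$ be a standard Gaussian vector independent of $X$, and let
\begin{align}
m(s)\triangleq\mathbb E\big\|X-\mathbb E[X\mid\sqrt sX+Z]\big\|^2 .
\end{align}
This function is positive, continuous and non-increasing on $[0,\infty)$, with limit $m(\infty)=0$. By \cite{GSV05},
\begin{align}\label{immse}
\int_0^s m=2I(X;\sqrt sX+Z).
\end{align}
The SE of the AMP decoder matched to the law of $X$ starts from $\psi_c^0=\mathbb E\|X\|^2$ and reads
\begin{align}\label{SE}
\phi_r^t=\sigma^2+\frac1{L_C}\sum_{c=r-\omega+1}^{r}\mathsf W_c\psi_c^t,\qquad
\psi_c^{t+1}=m\bigg(\frac{\delta}{L_C}\sum_{r=c}^{c+\omega-1}\frac{\mathsf W_c}{\phi_r^t}\bigg).
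\end{align}
Throughout, entries outside the chain are zero. For a SPARC, \eqref{SE} is the recursion \cite[(10)--(13)]{RHV21}, whose limit as $M\to\infty$ is used in \cite{GLH23}. The parameter $\psi_c^t$ predicts the mean-square error per section in column block $c$. See \cite{DJM13,RHV21,HRV21} for theorems that link it to the decoder. Our statements are about \eqref{SE} itself.

\section{Power allocation and performance metrics}
UPA makes all $\mathsf W_c$ equal. An allocation is \emph{symmetric} if $\mathsf W_c=\mathsf W_{\Lambda+1-c}$, and \emph{V-shaped} if it is also non-increasing towards the middle. A finite section size leaves an error floor at every $\sigma>0$, so we define success through a limit. Sending $\sigma$ to zero is the same as scaling up the power.

\begin{definition}
An allocation is \emph{decodable} at $\delta$ if $\lim_{\sigma\to0}\lim_{t\to\infty}\psi_c^t=0$ for all $c\in[\Lambda]$. For a SPARC, the \emph{rate ceiling} of the allocation is the supremum of the rates \eqref{rate} at which it is decodable.
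\end{definition}

\begin{definition}
A \emph{stall} is a non-zero vector $\psi\ge0$ such that, for every column $c$,
\begin{align}\label{stall}
\psi_c\le m(\delta\xi_c),\qquad\text{where}\quad
\xi_c\triangleq\sum_{r=c}^{c+\omega-1}\frac{\mathsf W_c}{\sum_{i=r-\omega+1}^r\mathsf W_i\psi_i}.
\end{align}
\end{definition}
For UPA we have $\xi_c=\sum_{r=c}^{c+\omega-1}1/\Psi_r$, with window sums $\Psi_r\triangleq\sum_{i=r-\omega+1}^r\psi_i$.

\begin{lemma}\label{lem_stall}
A stall is a lower bound on $\psi^t$ for all $t$ and $\sigma$. The limit $\lim_{\sigma\to0}\lim_{t\to\infty}\psi^t$ exists and is either zero or a stall. Hence an allocation is decodable if and only if it has no stall. A stall persists when $\delta$ decreases and, for UPA, when the chain is lengthened by padding with zeros.
\end{lemma}
\begin{proof}
Appendix~\ref{pf_stall}.
\end{proof}

\section{Uniform power allocation}
\subsection{Finite section size}
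At $M=\infty$, the ceiling of UPA is \cite[Theorem~1]{GLH23}
\begin{align}\label{harmonic}
\frac{L_C}{2L_R}\sum_{r=1}^\omega\frac1r=\frac{L_C}{2L_R}\big(\log\omega+\gamma+o(1)\big),
\end{align}
where $\gamma$ is Euler's constant. At finite $M$ another constant takes its place. For $a>0$, let
\begin{align}\label{inner}
a_1=a,\qquad A_c=a_1+\dots+a_c,\qquad a_{c+1}=a_ce^{1/A_c},
\end{align}
and define
\begin{align}\label{gamma}
E(a)\triangleq\lim_{c\to\infty}(a_c-\log A_c),\qquad\gamma_*\triangleq\inf_{a>0}E(a).
\end{align}

\begin{theorem}\label{thm_sparc}
The limit in \eqref{gamma} exists and $\gamma_*$ is finite. Fix a section size $M\ge2$. As $\omega\to\infty$, uniformly in $\Lambda\ge2\omega-1$, the rate ceiling of UPA is
\begin{align}\label{ceiling}
\bar R_U=\frac{L_C}{2L_R}\Big(\log\omega+\log\log\omega+\log\frac{2(M-1)}{M\log M}+\gamma_*+o(1)\Big).
\end{align}
\end{theorem}
\begin{proof}
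Appendix~\ref{pf_sparc}.
\end{proof}

The recursion \eqref{inner} describes the edge of a stalled decoding wave. The errors there are of order $\delta\asymp1/\log\omega$, whereas at $M=\infty$ they equal $1$. This accounts for the extra term in \eqref{ceiling}.

Inverting \eqref{ceiling}, the smallest width that supports the inner rate $R_{\rm in}=RL_R/L_C$ is
\begin{align}\label{width}
(1+o(1))\,\frac{M\log M}{4(M-1)}\,\frac{e^{2R_{\rm in}-\gamma_*}}{R_{\rm in}},\qquad R_{\rm in}\to\infty .
\end{align}
For $M=2$, the noiseless update rule is that of \cite{ST11} with load $\alpha=1/\delta$, and \eqref{width} becomes $(1+o(1))e^{-\gamma_*}4^\alpha/(2\alpha)$.

\subsection{General sections}
The noiseless uncoupled SE has its non-trivial fixed points where $sm(s)=\delta$. These are the stationary points of the potential $\frac1\delta\int_0^sm-\log s$. We call its largest rise the \emph{barrier height},
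\begin{align}\label{B}
B\triangleq\sup_{0<a\le b}\int_a^b\Big(\frac{m(s)}\delta-\frac1s\Big)ds\in[0,\infty].
\end{align}

\begin{theorem}\label{thm_barrier}
Fix a non-constant section $X$ with finite variance, and fix $\delta>0$.
\begin{enumerate}
\item If $\omega<e^B$, then UPA has a stall for all sufficiently large $\Lambda$.
\item Let $h\colon\mathbb R\to[0,\infty)$ be integrable, with finite total variation $V$, and suppose that $sm(s)\le\delta(1+h(\log s))$ for all $s>0$. Then UPA is decodable for every $\Lambda$ whenever
\begin{align}\label{suff}
\omega\ge1500\,(1+V)\exp\Big(\int_{\mathbb R}h\Big).
\end{align}
\item If $sm(s)$ is unimodal, then UPA is decodable for every $\Lambda$ whenever $\omega\ge5000(1+B)e^B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{pf_barrier}.
\end{proof}

The usual sufficient width \cite{YJNP14} is inversely proportional to the energy gap between the wells of the potential. Theorem~\ref{thm_barrier} involves the barrier between the wells, which can remain finite at the optimal sampling rate.

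\subsection{Exact saturation at a finite width}
We call a real $X$ \emph{$d$-sparse} if it is non-constant, has finite variance and satisfies $\mathbb P(X\ne0)\le d$. The Bernoulli--Gaussian law, under which $X$ is $\mathcal N(0,1)$ with probability $d$ and zero otherwise, is an example. Its information dimension is $d$.

\begin{theorem}\label{thm_sparse}
For every $\epsilon\in(0,1)$ there is a constant $K_\epsilon$ such that the following holds for all $d\in(0,1]$.
\begin{enumerate}
\item If $\delta\ge d$ and $\omega\ge K_\epsilon\,d^{-(2+\epsilon)d/\delta}$, then UPA is decodable for every $d$-sparse $X$ and every $\Lambda$. In particular, any $\omega\ge K_\epsilon d^{-2-\epsilon}$ serves all $\delta\ge d$.
\item Let $X$ be Bernoulli--Gaussian. If $\delta<d$, or if $\omega<K_\epsilon^{-1}d^{-(2-\epsilon)d/\delta}$, then UPA has a stall for all sufficiently large $\Lambda$.
\end{enumerate}
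\end{theorem}
\begin{proof}
Appendix~\ref{pf_sparse}.
\end{proof}

At $\delta=d$, the overall sampling rate is $d(1+(\omega-1)/\Lambda)$, so only the length of the chain has to grow for this rate to approach $d$. For the Bernoulli--Gaussian law, let $\delta_\omega$ be the infimum of the $\delta$ at which UPA is decodable for all $\Lambda$. By Theorem~\ref{thm_sparse}, $\delta_\omega$ \emph{equals} $d$ when $\omega\ge K_\epsilon d^{-2-\epsilon}$, and it exceeds $d$ when $\omega<K_\epsilon^{-1}d^{-2+\epsilon}$. Moreover, as $\omega\to\infty$ and uniformly in $d$,
\begin{align}
\delta_\omega=(1+o(1))\max\Big\{d,\ \frac{2d\log(1/d)}{\log\omega}\Big\}.
\end{align}
Thus uniform coupling changes the base of the logarithm in the familiar rate $2d\log(1/d)$ to $\omega$, until the information dimension is reached.

\section{V-shaped power allocation}
We return to SPARCs. Let $\delta_{\rm u}\triangleq\max_ssm(s)$, so that $\bar R_{\rm u}\triangleq(\log M)/\delta_{\rm u}$ is the ceiling of the uncoupled code. Since $sm(s)<\int_0^\infty m=2\log M$, we have $\bar R_{\rm u}>1/2$.

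\begin{proposition}\label{prop_V}
Fix $M\ge2$, $\omega\ge2$ and $\Lambda$. Let $j=1$ if $\Lambda$ is even and $j=2$ if $\Lambda$ is odd. The supremum of the rate ceilings of symmetric allocations is
\begin{align}
\bar R_V=\frac{L_C(\omega+j)}{2L_R}\,\bar R_{\rm u},
\end{align}
and V-shaped allocations approach it.
\end{proposition}
\begin{proof}
Appendix~\ref{pf_V}.
\end{proof}

A finite section size therefore multiplies the ceiling in \cite[Theorem~2]{GLH23} by $2\bar R_{\rm u}>1$. Under UPA, by Theorem~\ref{thm_sparc}, the corresponding ratio tends to $1$ as $\omega\to\infty$.

\section{Numerical comparison}
A rough evaluation of \eqref{inner} gives $\gamma_*\approx1.8$, with the minimum near $a=1.3$. No proof uses this estimate. Table~\ref{tab} compares \eqref{harmonic} and \eqref{ceiling}, without its $o(1)$ term, with the binary thresholds reported in \cite[Table~I]{ST11}.

\begin{table}[ht]
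\centering
\caption{Ceiling on the inner rate of UPA, in bits per channel use}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\omega$ & 11 & 21 & 41 & 101\\
\midrule
$M=\infty$, harmonic sum \eqref{harmonic} & 2.2 & 2.6 & 3.1 & 3.7\\
$M=2$, formula \eqref{ceiling} & 3.9 & 4.6 & 5.2 & 6.0\\
$M=2$, computed in \cite{ST11} & 4.3 & 4.9 & 5.5 & 6.2\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Under the SE with vanishing noise, the logarithmic ceiling of UPA persists at every fixed section size, with a $\log\log\omega$ correction, while the ceiling of V-shaped allocations remains linear in $\omega$. For Bernoulli--Gaussian signals, a finite width reaches the information dimension exactly. We have not optimized the constants in Theorems~\ref{thm_barrier} and~\ref{thm_sparse}, and we do not determine how small the noise must be for these limits to be approached.

\appendix
Throughout the appendix, $f(\xi)\triangleq m(\delta\xi)$ unless stated otherwise.

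\subsection{Proof of Lemma~\ref{lem_stall}}\label{pf_stall}
The map $T_\sigma\colon\psi^t\mapsto\psi^{t+1}$ is continuous and non-decreasing in $(\psi,\sigma)$, including at $\sigma=0$. Condition \eqref{stall} says that $\psi\le T_0\psi$. A stall satisfies $\psi_c\le m(0)\le\psi_c^0$, so $\psi\le\psi^t$ by induction.

Since $\psi^1\le\psi^0$, the iterates decrease to a fixed point of $T_\sigma$. As $\sigma\downarrow0$, these fixed points decrease to a fixed point of $T_0$, which is zero or a stall. The last claim is immediate from \eqref{stall}.

\subsection{Proof of Theorem~\ref{thm_sparc}}\label{pf_sparc}
\subsubsection{Lemmas and notations}
Here $v\triangleq m(0)=1-1/M$, and $\int_0^\infty m=2\log M$ by \eqref{immse}. The three lemmas below are proved in Appendix~\ref{pf_lemmas}.

\begin{lemma}\label{lem_m}
For a SPARC, $m'\ge-m$, and $m(s)\sim\frac{(M-1)\sqrt\pi}{2\sqrt s}e^{-s/4}$ as $s\to\infty$.
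\end{lemma}

Extend $f$ by $f(\xi)=v$ for $\xi<0$. Lemma~\ref{lem_m} gives
\begin{align}\label{loglip}
f(\xi-x)\le e^{\delta x}f(\xi),\qquad x\ge0 .
\end{align}
An \emph{orbit} is a sequence generated from some $\xi_1\in\mathbb R$ by
\begin{align}
\psi_c=f(\xi_c),\qquad\Psi_c=\psi_1+\dots+\psi_c,\qquad\xi_{c+1}=\xi_c-1/\Psi_c .
\end{align}
Along an orbit $\psi_c$ is non-decreasing. We put
\begin{align}
N_c\triangleq\frac{\Psi_c}{\psi_c}\in[1,c],\qquad
\mathcal E_c\triangleq\int_{\xi_c}^\infty f-\log\frac{4\Psi_c}\delta .
\end{align}

\begin{lemma}\label{lem_inv}
Let $f$ be any positive non-increasing function that is integrable at $+\infty$ and satisfies \eqref{loglip}. Every orbit obeys $N_{c+1}\ge N_c+1-\delta/\psi_c$. If $\psi_k\ge2\delta$, then $|\mathcal E_c-\mathcal E_k|\le5/N_k$ for all $c\ge k$.
\end{lemma}

\begin{lemma}\label{lem_lim}
The limit $E(a)$ exists and $\gamma_*$ is finite. Let $\delta\to0$, and consider orbits with $4\psi_1/\delta\to a\in(0,\infty)$. For any indices $c=c(\delta)\to\infty$, we have $\mathcal E_c\to E(a)$ and $N_c/c\to1$.
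\end{lemma}

Fix $D\in\mathbb R$. For large $\omega$, let $\delta=\delta(\omega)$ be the unique solution in $(0,2\log M)$ of
\begin{align}\label{deltaD}
\frac{2\log M}\delta=\log\frac{4\omega v}\delta+D .
\end{align}
Then $\delta\sim2\log M/\log\omega$, and the left side equals $\log\omega+\log\log\omega+\log(2v/\log M)+D+o(1)$. By Lemma~\ref{lem_stall} and \eqref{rate}, it suffices to prove two statements for large $\omega$: if $D<\gamma_*$, no $\Lambda$ admits a stall, and if $D>\gamma_*$, then $\Lambda=2\omega-1$ admits one. By \eqref{deltaD}, every orbit satisfies
\begin{align}\label{balance}
\int_0^{\xi_c}f=D-\mathcal E_c+\log\frac{\omega v}{\Psi_c}.
\end{align}

\subsubsection{No stall if $D<\gamma_*$}
Suppose that stalls exist for infinitely many $\omega$. Shift each stall so that its first non-zero entry is $\psi_1$, and pad it with zeros. Discarding the rows $r>\omega$ gives
\begin{align}
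\psi_c\le f\bigg(\sum_{r=c}^\omega\frac1{\psi_1+\dots+\psi_r}\bigg),\qquad c\in[\omega].
\end{align}
The right side defines a bounded, continuous, monotone map of $(\psi_1,\dots,\psi_\omega)$. Its iterates increase to a fixed point with $\psi_1>0$. This fixed point is the beginning of an orbit with $\xi_{\omega+1}=0$. For that orbit $\psi_{\omega+1}=v$, so \eqref{balance} becomes
\begin{align}\label{Deq}
D=\mathcal E_{\omega+1}+\log(N_{\omega+1}/\omega).
\end{align}
Pass to a subsequence on which $4\psi_1/\delta\to a\in[0,\infty]$. If $0<a<\infty$, then Lemma~\ref{lem_lim} and \eqref{Deq} give $D=E(a)\ge\gamma_*$, a contradiction.

Now let $a\in\{0,\infty\}$. By Lemma~\ref{lem_m}, $m(s)$ lies between two positive multiples of $(1+s)^{-1/2}e^{-s/4}$. So there is $\kappa>0$ with $m(s-x)\ge\kappa e^{x/4}m(s)$ for $0\le x\le s$. Since $\xi_2\ge0$,
\begin{align}
\psi_2/\delta\ge\kappa\,(\psi_1/\delta)\,e^{\delta/(4\psi_1)}\to\infty .
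\end{align}
By \eqref{loglip}, $\int_{\xi_2}^\infty f\ge\psi_2/\delta$, and thus $\mathcal E_2\ge\psi_2/\delta-\log(8\psi_2/\delta)\to\infty$. Lemma~\ref{lem_inv} with $k=2$ yields $\mathcal E_{\omega+1}\to\infty$ and $N_{\omega+1}\ge\omega/2$. This again contradicts \eqref{Deq}.

\subsubsection{A stall if $D>\gamma_*$}
Choose $a$ with $E(a)<D$, and choose $0<\eta<\min\{1/2,D-E(a)\}$. Take the orbit with $\psi_1=a\delta/4$, and let $k=\lfloor\eta\omega\rfloor$. By Lemma~\ref{lem_lim} and \eqref{balance},
\begin{align}
\int_0^{\xi_k}f=D-E(a)+\log\frac1\eta+\log\frac v{\psi_k}+o(1).
\end{align}
Since $a\delta/4\le\psi_k\le v$, the right side is positive and $O(\log(1/\delta))$. Hence $\int_0^{\delta\xi_k}m\to0$, which forces $\delta\xi_k\to0$. It follows that
\begin{align}\label{outer}
\psi_k\to v,\qquad\Psi_k\sim kv,\qquad v\xi_{k+1}\to D-E(a)+\log(1/\eta).
\end{align}

Define the symmetric profile $\tilde\psi_c=\psi_{\min\{c,k,2\omega-c\}}$ for $c\in[2\omega-1]$. Let $\tilde\Psi_r$ be its window sums and $\tilde\xi_c$ its quantities \eqref{stall}. For $r\le k$ we have $\tilde\Psi_r=\Psi_r$. The profile is non-decreasing up to column $2\omega-k\ge\omega+k$, so \eqref{outer} gives $\tilde\Psi_r\ge(1-o(1))v\min\{r,\omega\}$ uniformly for $k<r\le\omega+k$. For large $\omega$, therefore,
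\begin{align}
\sum_{r=k+1}^{\omega+k}\frac1{\tilde\Psi_r}\le\frac{\log(1/\eta)+\eta+o(1)}v<\xi_{k+1}.
\end{align}
Thus $\tilde\xi_c\le\sum_{r=c}^k1/\Psi_r+\xi_{k+1}=\xi_c$ for $c\le k$.

For $c<\omega$, symmetry and monotonicity give
\begin{align}
\tilde\Psi_{c+\omega}\ge\sum_{i=\omega+1}^{\omega+c}\tilde\psi_i=\sum_{i=\omega-c}^{\omega-1}\tilde\psi_i\ge\tilde\Psi_c,
\end{align}
so $\tilde\xi_{c+1}\le\tilde\xi_c$. In particular, $\tilde\xi_c\le\xi_k$ for $k\le c\le\omega$. We conclude that $\tilde\psi_c\le f(\tilde\xi_c)$ for $c\le\omega$, and for the other columns by symmetry. So $\tilde\psi$ is a stall.

\subsubsection{Proofs of the lemmas}\label{pf_lemmas}
\begin{proof}[Proof of Lemma~\ref{lem_m}]
Let $\Sigma$ be the conditional covariance matrix of $X$ given $\sqrt sX+Z$. The identity $m'(s)=-\mathbb E\operatorname{tr}(\Sigma^2)$ \cite{PP09} and the bound $\operatorname{tr}\Sigma\le1$ give $m'\ge-m$.

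Let $\varphi_i$ be the density of $\mathcal N(\sqrt s\,e_i,I)$, and let $p_i=\varphi_i/\sum_l\varphi_l$ be the posterior probabilities. Then
\[
m(s)=\sum_{i\ne l}\mathbb E[p_ip_l]=(M-1)\int\frac{\varphi_1\varphi_2}{\sum_l\varphi_l}.
\]
Centering the integral at $\sqrt s(e_1+e_2)/2$ gives $m(s)=(M-1)e^{-s/4}\,\mathbb E[1/(2\cosh U+T)]$, where
\[
U=\frac{\sqrt s}2(Z_1-Z_2),\qquad T=\sum_{l\ge3}\exp\Big(\sqrt s\Big(Z_l-\frac{Z_1+Z_2}2\Big)-\frac s2\Big).
\]
The variable $U$ has density $e^{-u^2/s}/\sqrt{\pi s}$ and is independent of $T$, and $T\to0$ almost surely. By dominated convergence, $\sqrt{\pi s}$ times the expectation tends to $\int du/(2\cosh u)=\pi/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_inv}]
By \eqref{loglip}, $\psi_{c+1}\le\psi_ce^{\delta/\Psi_c}$. Hence
\[
N_{c+1}=1+\Psi_c/\psi_{c+1}\ge1+N_ce^{-\delta/\Psi_c}\ge1+N_c-\delta/\psi_c .
\]
Let $c\ge k$, $x=1/N_c\le1$ and $z=\psi_{c+1}/\Psi_c$. Then $x\le z\le xe^{x/2}\le x+x^2$. In
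\[
\mathcal E_{c+1}-\mathcal E_c=\int_{\xi_{c+1}}^{\xi_c}f-\log(1+z),
\]
the integral lies in $[x,z]$ and the logarithm lies in $[x-x^2/2,z]$. So $|\mathcal E_{c+1}-\mathcal E_c|\le\frac32N_c^{-2}$. Finally, $N_c\ge N_k+(c-k)/2$ gives $\sum_{c\ge k}N_c^{-2}\le3/N_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_lim}]
The sequence \eqref{inner} is an orbit of the function $e^{-\xi}$, to which Lemma~\ref{lem_inv} applies with $\delta=1$ and $\mathcal E_c=a_c-\log A_c-\log4$. If $a_c$ were bounded, then $\sum_c1/A_c$ would diverge, and so would $a_c$. Hence $a_c\to\infty$. Lemma~\ref{lem_inv} now shows that $A_c/a_c\to\infty$ and that $a_c-\log A_c$ is a Cauchy sequence. Since $a_2=ae^{1/a}\ge e>2$, it also gives $E(a)\ge a_2-\log(2a_2)-5\ge-5$.

Now consider the orbits in the statement. Since $\psi_1\to0$, we have $\delta\xi_1\to\infty$. We claim that $4\psi_k/\delta\to a_k$ for each fixed $k$. If this holds up to $k$, then $\delta(\xi_k-\xi_{k+1})\to4/A_k$, and Lemma~\ref{lem_m} gives $\psi_{k+1}/\psi_k\to e^{1/A_k}$. This proves the claim. The same lemma gives $\int_{\xi_k}^\infty f\sim4\psi_k/\delta$. Thus $\mathcal E_k\to a_k-\log A_k$ and $N_k\to A_k/a_k$. For fixed $k$ with $a_k>8$, Lemma~\ref{lem_inv} yields
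\[
\limsup|\mathcal E_c-(a_k-\log A_k)|\le5a_k/A_k,\qquad\liminf N_c/c\ge1-4/a_k .
\]
Letting $k\to\infty$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_barrier}}\label{pf_barrier}
\subsubsection{Proof of item 1)}
We use a coupled potential of the kind found in \cite{DJM13,YJNP14}. Where those works shift a profile, we delete one of its columns.

Let $G(\xi)=\int_0^\xi f-\log\xi$. By assumption there are $a<b$ with $G(b)-G(a)>\log\omega$. We may take $a$ to minimize $G$ on $(0,b]$. This minimum is interior, because $G(0+)=\infty$, so $f(a)=1/a$. For $x>0$, put
\begin{align}
w(x)=\int_0^\infty(f(\xi)-x)_+\,d\xi,\qquad U(x)=\log x+w(x).
\end{align}
Then $U(1/a)=G(a)-1$ and $U(1/b)\ge G(b)-1$, so
\begin{align}\label{Ugap}
U(1/b)>U(1/a)+\log\omega .
\end{align}
For $\ell\ge1$, let $F_\ell$ be the minimum over $\psi\in[1/b,1/a]^\ell$ of
\begin{align}
\mathcal F(\psi)=\sum_{r=1}^{\ell+\omega-1}\log\Psi_r+\sum_{c=1}^\ell w(\psi_c).
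\end{align}
The left derivative of $\mathcal F$ in $\psi_c$ is $\xi_c-\max\{\xi\colon f(\xi)\ge\psi_c\}$. At a minimizer with $\psi_c>1/b$ it is non-positive, which means that $\psi_c\le f(\xi_c)$. So a minimizer with no entry equal to $1/b$ is a stall of length $\ell$.

Suppose that there is no stall of any length. Take a minimizer of length $\ell\ge2$, and an entry of it equal to $x=1/b$. Let $p_i$ and $q_i$ be the sums of the $i$ nearest entries to its left and to its right. The windows that contain this entry have sums $p_i+x+q_{\omega-1-i}$ for $0\le i<\omega$. Deleting the entry and closing the gap replaces them by windows with the positive sums $p_i+q_{\omega-i}$ for $1\le i<\omega$. No other window changes. Since $q_{\omega-i}\ge q_{\omega-1-i}$,
\begin{align}
\prod_{i=1}^{\omega-1}\frac{p_i+q_{\omega-i}}{p_i+x+q_{\omega-1-i}}
\le\prod_{i=1}^{\omega-1}\frac{x+q_{\omega-i}}{x+q_{\omega-1-i}}=\frac{x+q_{\omega-1}}x .
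\end{align}
The last numerator is the old window sum with $i=0$. So the deletion lowers $\sum_r\log\Psi_r$ by at least $\log x$, and $F_\ell\ge F_{\ell-1}+U(1/b)$. Comparing with the constant profile $1/a$, we obtain
\begin{align}
F_1+(\ell-1)U(1/b)\le F_\ell\le\ell\,w(1/a)+(\ell+\omega-1)\log(\omega/a).
\end{align}
Dividing by $\ell\to\infty$ contradicts \eqref{Ugap}. Hence some length admits a stall, and so does every greater length.

\subsubsection{Proof of item 2)}
Suppose that \eqref{suff} holds and that a stall exists. On the half-line $c\ge1$, iterate $\psi_c\leftarrow f(\xi_c)$ from the constant $m(0)$. The iterates are non-decreasing in $c$, decrease with the iteration, and dominate the stall. Their limit is a non-zero fixed point. After a shift, we have a bounded non-decreasing sequence with $\psi_c=0$ for $c\le0$ and $\psi_c=f(\xi_c)>0$ for $c\ge1$. Then $\Psi_r$ is non-decreasing, and $u_c\triangleq\log(\delta\xi_c)$ is non-increasing.

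\textbf{Step 1: a sum rule.} For $c\ge0$, define
\begin{align}\label{J}
J_c=\sum_{i\le c}\ \sum_{r=c+1}^{i+\omega-1}\frac{\psi_i}{\Psi_r},\qquad S_c=\sum_{i=1}^ch(u_i).
\end{align}
Then $J_0=0$, and
\begin{align}
J_c-J_{c-1}=\psi_c\Big(\xi_c-\frac1{\Psi_c}\Big)-\frac{\Psi_c-\psi_c}{\Psi_c}=\psi_c\xi_c-1\le h(u_c).
\end{align}
So $J_c\le S_c$. Since $\psi_c$ has a positive limit, $J_c\to(\omega-1)/2$, and therefore
\begin{align}\label{Sinf}
\lim_{c\to\infty}S_c\ge(\omega-1)/2 .
\end{align}

\textbf{Step 2: spacing of the $u_c$.} We claim that for $c\ge1$ and $z\ge S_c+1$,
\begin{align}\label{spacing}
u_c-u_{c+1}\ge g(z)\triangleq\frac1z\Big(1-6\sqrt{z/\omega}\Big)_+ .
\end{align}
We may assume that $\zeta\triangleq\sqrt{z/\omega}\le1/6$. Put $y_l=\Psi_c/\Psi_{c+l}$, which is non-increasing in $l$, and $\nu_c=\Psi_c\xi_{c+1}=\sum_{l=1}^\omega y_l$. The monotonicity of $\psi$ and Chebyshev's sum inequality give
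\begin{align}
J_c\ge\sum_{l=1}^\omega\Big(1-\frac l\omega\Big)y_l\ge\frac{\omega-1}{2\omega}\,\nu_c\ge\frac{\nu_c}3 .
\end{align}
This holds at every column, so $\nu_i\le3z$ for $1\le i\le c$.

Let $k=\lceil\zeta\omega\rceil\le2\zeta\omega$. If $c>k$, then $\xi_{c-k+1}\ge k/\Psi_c$, and hence
\[
\Psi_{c-k}=\nu_{c-k}/\xi_{c-k+1}\le3z\Psi_c/k\le3\zeta\Psi_c .
\]
If $c\le k$, then $\Psi_{c-k}=0$. Keeping only the terms of \eqref{J} with $c-k<i\le c$ and $c<r\le c+\omega-k$, we get
\begin{align}
J_c\ge(\Psi_c-\Psi_{c-k})\Big(1-\frac k\omega\Big)\xi_{c+1}\ge(1-5\zeta)\nu_c .
\end{align}
Thus $(1-5\zeta)(\nu_c+1)\le z$. Also $y_\omega\le\nu_c/\omega\le3\zeta^2\le\zeta$. Since $\xi_c-\xi_{c+1}=(1-y_\omega)/\Psi_c$,
\begin{align}
u_c-u_{c+1}=\log\Big(1+\frac{1-y_\omega}{\nu_c}\Big)\ge\frac{1-y_\omega}{\nu_c+1}\ge\frac{(1-\zeta)(1-5\zeta)}z,
\end{align}
which proves \eqref{spacing}.

\textbf{Step 3: from the sum to the integral.} Let $Q=1+V$. Since $\inf h=0$, we have $h\le Q$. By \eqref{spacing}, the intervals $[u_c-g(S_c+Q),u_c]$ have disjoint interiors, and each has length at most $1/Q$. On each interval, $h$ is at least $h(u_c)$ minus the variation of $h$ over that interval. Summing over $c$,
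\begin{align}
\int_{\mathbb R}h+\frac VQ\ge\sum_{c\ge1}h(u_c)\,g(S_c+Q)\ge\sum_{c\ge1}\int_{S_{c-1}}^{S_c}g(z+2Q)\,dz,
\end{align}
where the second inequality holds because $g$ is non-increasing and $S_c-S_{c-1}=h(u_c)\le Q$. By \eqref{Sinf} and $\omega\ge72Q$, the right side is at least
\begin{align}
\int_{2Q}^{\omega/36}\Big(\frac1z-\frac6{\sqrt{z\omega}}\Big)dz\ge\log\frac\omega{72Q}-2 .
\end{align}
So $\omega\le72e^3Q\exp(\int h)$. As $72e^3<1500$, this contradicts \eqref{suff}.

\subsubsection{Proof of item 3)}
We may assume that $B<\infty$. Take $h(\log s)=(sm(s)/\delta-1)_+$. Unimodality gives $\int h=B$ and $V\le2\sup h$. Taking $[a,b]=[s/e,s]$ in \eqref{B} shows that $B\ge(1-1/e)sm(s)/\delta-1$ for every $s$. Hence $1+V\le3.2(1+B)$, and item 2) applies.

\subsection{Proof of Theorem~\ref{thm_sparse}}\label{pf_sparse}
\subsubsection{Proof of item 1)}
We bound $m$ by the risk of hard thresholding, as in sparse estimation \cite{DJ94}, with a threshold that depends on $s$ and on the law of $X$. Fix $\eta\in(0,1/2)$, and put $\Theta=\sqrt sX$ and
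\begin{align}
K=\mathbb E\big[Z^2e^{Z^2/(2+2\eta)}\big],\qquad
G=\mathbb E\big[e^{-\eta^2\Theta^2/4};X\ne0\big],\qquad
\tau=1+\sqrt{2(1+\eta)\log(K/G)} .
\end{align}
Here $0<G\le1\le K<\infty$, and Markov's inequality gives $\mathbb E[Z^2;|Z|>\tau-1]\le G$. Estimate $\Theta$ by $\Theta+Z$ if $|\Theta+Z|>\tau$, and by zero otherwise. Then
\begin{align}\label{risk}
sm(s)\le\mathbb E[Z^2;|\Theta+Z|>\tau]+\mathbb E[\Theta^2;|\Theta+Z|\le\tau].
\end{align}
The first term is at most $G+\mathbb P(|\Theta|>1)$. Since $G\le\mathbb P(0<|\Theta|\le1)+\mathbb E[\Theta^2e^{-\eta^2\Theta^2/4}]$, this term is at most $d+\mathbb E[\Theta^2e^{-\eta^2\Theta^2/4}]$.

For the second term, let $F(x)=\mathbb P(0<|X|\le|x|)$. Almost surely on $\{X\ne0\}$, we have $G\ge F(X)e^{-\eta^2\Theta^2/4}>0$. Therefore
\begin{align}
\tau\le\lambda+\eta|\Theta|,\qquad\text{where}\quad\lambda\triangleq1+\sqrt{2(1+\eta)\log(K/F(X))}.
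\end{align}
The variable $\lambda$ does not depend on $s$. With $\bar\Phi$ the standard Gaussian tail, the second term of \eqref{risk} is at most $\mathbb E[\Theta^2\bar\Phi(|\Theta|-\tau)]$. We conclude that $m(s)\le d/s+\mu(s)$, where
\begin{align}
\mu(s)=\mathbb E\Big[X^2\Big(\bar\Phi\big((1-\eta)\sqrt s|X|-\lambda\big)+e^{-\eta^2sX^2/4}\Big);X\ne0\Big]
\end{align}
is bounded and non-increasing. By Fubini's theorem,
\begin{align}
\int_0^\infty\mu=\mathbb E\Big[\frac{(Z+\lambda)_+^2}{(1-\eta)^2}+\frac4{\eta^2};X\ne0\Big]
\le\mathbb E\Big[\frac{\lambda^2+1}{(1-\eta)^2}+\frac4{\eta^2};X\ne0\Big].
\end{align}
Now $\lambda^2\le2(1+\eta)^2\log(K/F(X))+1+1/\eta$. Also $\mathbb P(X\ne0,F(X)\le x)\le\min\{x,d\}$, which gives $\mathbb E[\log(1/F(X));X\ne0]\le d\log(1/d)+d$. For $\delta\ge d$, it follows that
\begin{align}\label{Hbound}
H\triangleq\frac1\delta\int_0^\infty\mu\le2\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac d\delta\log\frac1d+C_\eta,
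\end{align}
where $C_\eta$ depends only on $\eta$.

The function $h(u)=e^u\mu(e^u)/\delta$ satisfies $sm(s)\le\delta(1+h(\log s))$ and $\int h=H$. Because $\mu$ is non-increasing, the positive variation of $h$ is at most $\int h$. Because $h\ge0$ and $h(-\infty)=0$, its negative variation is no larger. So $V\le2H$. By Theorem~\ref{thm_barrier}, any $\omega\ge1500(1+2H)e^H$ suffices. This bound is at most $(3000/\eta)e^{(1+\eta)H}$, and the claim follows from \eqref{Hbound} once $\eta$ is small in terms of $\epsilon$.

\subsubsection{Proof of item 2)}
By item 1) of Theorem~\ref{thm_barrier}, it suffices to bound $B$ from below. Revealing whether $X=0$ shows that $m(s)\ge d/(1+s)$, so $B=\infty$ if $\delta<d$.

Let $\delta\ge d$, and put $\tau=\sqrt{2\log(1/d)}$ and $\rho=\tau^2d/\delta$. Suppose that $\rho>1$. Take $a=\delta/d$ and $b=\rho^2\tau^2$ in \eqref{B}, so that $b/a=\rho^3$ and $\int_0^am\le ad=\delta$. For $Y=\sqrt bX+Z$,
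\[
\mathbb P(|Y|>\tau)\le2d,\qquad p\triangleq\mathbb P(|Y|>\tau\mid X\ne0)\ge1-\tau/\sqrt b=1-1/\rho .
\]
Data processing gives
\begin{align}
I(X;Y)\ge d\,D(P_{Y|X\ne0}\|P_Y)\ge d\Big(p\log\frac1{2d}-\log2\Big)\ge d\Big(p\log\frac1d-2\log2\Big).
\end{align}
By \eqref{immse},
\[
B\ge p\rho-4\log2-1-3\log\rho\ge\rho-3\log\rho-5 .
\]
Since also $B\ge0$, we have $B\ge(1-\epsilon/2)\rho-\log K_\epsilon$ for all $\rho\ge0$, provided $K_\epsilon$ is large enough. That is, $e^B\ge K_\epsilon^{-1}d^{-(2-\epsilon)d/\delta}$.

\subsection{Proof of Proposition~\ref{prop_V}}\label{pf_V}
Put $k=(\omega+j)/2$, and let $s^*$ maximize $sm(s)$. As at $M=\infty$ \cite{GLH23}, the bottleneck is the innermost pair of distinct mirror columns. They are at distance $j$ and share $\omega-j$ rows.

Suppose that $k\delta\le\delta_{\rm u}$. Give these two columns the value $m(s^*)$ and all other columns the value zero. For every symmetric allocation, both columns have $\xi_c=(j+(\omega-j)/2)/m(s^*)=k/m(s^*)$. Thus $\delta\xi_c\le s^*$, and the profile is a stall.

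Suppose that $k\delta>\delta_{\rm u}$. Take the V-shaped allocation $\mathsf W_c\propto\Gamma^{-\min\{c,\Lambda+1-c\}}$ with $\Gamma>1$. If it is not decodable, the limit in Lemma~\ref{lem_stall} is a symmetric stall. Let $c$ be its first non-zero column. Row $c$ shows that $\xi_c\ge1/\psi_c$, so $s=\delta/\psi_c$ satisfies $sm(s)\ge\delta$. Since $sm(s)\to0$ as $s\to\infty$, we get $\psi_c\ge\kappa$ for some $\kappa>0$ that does not depend on $\Gamma$.

Every non-zero column $i$, other than $c$ and its mirror image, has $\mathsf W_i\psi_i\le\mathsf W_c\psi_c/(\Gamma\kappa)$. Column $c$ shares at most $\omega-j$ rows with a distinct mirror image. Hence
\begin{align}
\delta_{\rm u}\ge\delta\xi_c\,m(\delta\xi_c)\ge\delta\xi_c\psi_c\ge\frac{k\delta}{1+\omega/(\Gamma\kappa)},
\end{align}
which is false for large $\Gamma$. So the allocation is decodable for large $\Gamma$, and \eqref{rate} gives the result.

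\end{document}
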